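\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\prob}{Probability}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Low Rank Approximation by Dual Sketching:\\ a Short Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luan, Pan, Svadlenka, and Zhao studied Low Rank Approximation ({\em LRA}) of a random $m\times n$ matrix by means of a fixed $n\times l$ sketch matrix. Under two input models they proved that, with a high probability, the output error is within a factor of order $\sqrt{n/l}$ from the optimum. We give a short self-contained proof of both theorems. For a perturbed factor-Gaussian input we move a part of the perturbation into the mean of the Gaussian factor, and then we do not need to locate the right singular space of the input. A single elementary lemma supplies all probability estimates. The same proof admits larger perturbations, decreases the failure probability, and removes the condition number of the sketch matrix from the bounds.
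\end{abstract}

\section{Introduction}

{\bf 1.1. Background.}
A sketching algorithm approximates an $m\times n$ matrix $M$ by its projection onto the column space of a {\em sketch} $MH$, where $H$ is an $n\times l$ matrix \cite{HMT11}. For a sufficiently sparse $H$ the sketch has sublinear cost, but it ignores most entries of $M$ and so is useless for some inputs. Luan, Pan, Svadlenka, and Zhao \cite{LPSZ19} showed that such inputs are rare. In their {\em dual} setting $H$ is fixed and $M$ is random.

\medskip\noindent
{\bf 1.2. Two theorems on dual sketching.}
Let $G$ be an $r\times n$ Gaussian matrix and let $H$ have orthonormal columns. The main results of \cite{LPSZ19}, Thms.~5.1 and 5.2 there, compare the spectral and Frobenius output errors with those of the best rank-$r$ approximation. With a high probability ({\em whp}) the ratio is at most

(i) $\sqrt{1+16n/l}$ if the rows of $G$ span the top right singular space of $M$, and

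(ii) $\sqrt{1+100n/l}$ if $M=AG/\sqrt n+E$ for constant matrices $A$ and $E$, where $\|E\|_F$ is at most a small multiple of $\sigma_r(A)\sqrt{l/n}$.

\noindent
We recall the complete statements in Cor.~\ref{corig} and deduce them from the stronger Thms.~\ref{thspace} and \ref{thfactor}.

\medskip\noindent
{\bf 1.3. Our simplification.}
The proof in \cite{LPSZ19} bounds $\sigma_r(V_r^TH)$ from below, where $V_r$ holds the $r$ top right singular vectors of $M$. This quantity only has order $\sqrt{l/n}$, and so in case (ii) one must locate the span of $V_r$ with that accuracy. The proof imports four results: a perturbation theorem for singular spaces \cite{S73}, the error bound of \cite[Thm.~9.1]{HMT11}, and tail bounds for the largest \cite{DS01} and the smallest \cite{CD05,HMT11} singular values of a Gaussian matrix.

Instead of $V_r^T$ we use the matrix
$$B:=\sqrt n\,A^+M=G+\sqrt n\,A^+E .$$
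Its distribution is known exactly: it is Gaussian with a shifted mean. To relate it to the optimal error we only need that $\|Mv\|\le\frac53\|(M-M_r)v\|$ whenever $Bv=0$, where $M_r$ is the rank-$r$ truncation of $M$. This follows from the one-line estimate (\ref{eqkey}). We then bound the ``quotient'' of two blocks of $B$ directly, without separate estimates for its numerator and denominator. None of the four cited results is used, and sketch matrices with non-orthonormal columns need no separate treatment.

\medskip\noindent
{\bf 1.4. Related work.}
Our tools have known origins. Lemma~\ref{ledet} is a variant of the oblique projector bound of Boutsidis, Drineas, and Magdon-Ismail \cite[Lemma~3.1]{BDM14}, which extends \cite{BMD09} and \cite[Thm.~9.1]{HMT11}. In Lemma~\ref{lequot} we test a pseudo inverse on a vector and express the result through the distance from one row to the span of the others. This technique is due to Sankar, Spielman, and Teng \cite{SST06} and, for rectangular matrices with any mean, to B\"urgisser and Cucker \cite[Sec.~3.1]{BC10}. We replace their random test vector by a standard net (cf.~\cite[Sec.~5.2]{V12}) and include a second random factor. Estimate (\ref{eqkey}) is an elementary one-sided relative of Wedin's $\sin\theta$ theorem \cite{W72}. Our contribution is the choice of $B$ and the short proof that it enables.

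The recent papers \cite{EW26,Y26} study mean errors for Gaussian sketches and for inputs with uniformly random right singular vectors, and \cite{GLPSZ19} studies CUR approximation of perturbed two-sided factor-Gaussian matrices. We know of no earlier proof of (ii) other than that of \cite{LPSZ19}.

\medskip\noindent
{\bf 1.5. Organization of the paper.}
Secs.~\ref{sback} and \ref{salg} contain background material and the algorithm. We prove a deterministic error bound in Sec.~\ref{sdet} and the two theorems in Sec.~\ref{sdual}.

\section{Background on matrices}\label{sback}

\subsection{Definitions and a lemma}

All matrices are real, and $r\ge1$.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A statement with $|||\cdot|||$ holds for both matrix norms.
\item $M^+$ is the Moore--Penrose pseudo inverse of $M$, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are its singular values.
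\item Given an SVD $M=\sum_j\sigma_ju_jv_j^T$, write $M_r:=\sum_{j\le r}\sigma_ju_jv_j^T$. Then $\tilde\sigma_{r+1}(M):=|||M-M_r|||$ is the optimal error of rank-$r$ approximation.
\end{itemize}

\begin{lemma}\label{lenet} {\rm [Test vectors for the spectral norm.]}
There are $N\le4^{r-1}$ unit vectors $x_1,\dots,x_N\in\mathbb R^r$ such that $\|K\|\le2\max_i\|Kx_i\|$ for every matrix $K$ with $r$ columns.
\end{lemma}

\begin{proof}
Let unit vectors $x_1,\dots,x_N$ satisfy $|x_i^Tx_j|\le1/2$ for $i\ne j$. The open balls of radius $1/2$ centered at $0,\pm x_1,\dots,\pm x_N$ are disjoint and lie in a ball of radius $3/2$. Compare volumes and obtain $2N+1\le3^r$, that is, $N\le1+3+\dots+3^{r-1}\le4^{r-1}$.

Now fix such a family with the largest $N$. A top right singular vector $v$ of $K$ cannot be added to it, and so $|v^Tx_i|>1/2$ for some $i$. Hence $\|Kx_i\|\ge\|K\|\,|v^Tx_i|\ge\|K\|/2$.
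\end{proof}

\subsection{Gaussian and shifted Gaussian matrices}

A matrix or a vector is {\em Gaussian} if its entries are independent standard normal variables. By adding any constant matrix or vector we obtain a {\em shifted Gaussian} one. A shifted Gaussian matrix has full rank with probability 1, and we ignore the exceptional event. It stays shifted Gaussian when multiplied on either side by a constant orthogonal matrix.

For a shifted Gaussian vector $z\in\mathbb R^k$ with mean $\mu$, completing the square in each coordinate gives
\begin{equation}\label{eqmgf}
\mathbb E\exp\Big(\frac s2\|z\|^2\Big)=(1-s)^{-k/2}\exp\Big(\frac{s}{1-s}\cdot\frac{\|\mu\|^2}2\Big)\quad\text{for all real }s<1.
\end{equation}

\section{{\em LRA} from a column sketch}\label{salg}

\begin{algorithm}\label{alg} {\rm [Range Finder; see \cite{HMT11} and \cite[Alg.~3.1]{LPSZ19}.]}
\begin{description}
\item[{\sc Input:}] $M\in\mathbb R^{m\times n}$ and a target rank $r$.
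\item[{\sc Output:}] The factors $X$ and $Y$ of an approximation $XY$ to $M$.
\item[{\sc Initialization:}] Choose a constant matrix $H\in\mathbb R^{n\times l}$ of rank $l$, where $r\le l<n$.
\item[{\sc Computations:}] Compute $X:=MHT^{-1}$, for any nonsingular $T\in\mathbb R^{l\times l}$, and $Y:=X^+M$.
\end{description}
\end{algorithm}

Hereafter $\begin{pmatrix}H_0&H_1\end{pmatrix}$ is a constant $n\times n$ orthogonal matrix whose $n\times l$ block $H_0$ has the same column space as $H$. The matrix $XX^+$ is the orthogonal projector onto the column space of $MH$, and so
\begin{equation}\label{eqres}
M-XY=(I-XX^+)M\quad\text{and}\quad(M-XY)H_0=0.
\end{equation}

\section{A deterministic output error bound}\label{sdet}

Given an $r\times n$ matrix $B$, write
\begin{equation}\label{eqwz}
W:=BH_0\quad\text{and}\quad Z:=BH_1 .
\end{equation}

\begin{lemma}\label{ledet} {\rm [Cf.~\cite[Lemma~3.1]{BDM14}.]}
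Suppose that $\rank(W)=r$ and that, for some $\gamma>0$,
\begin{equation}\label{eqker}
\|Mv\|\le\gamma\,\|(M-M_r)v\|\quad\text{whenever }Bv=0 .
\end{equation}
Then the output of Alg.~\ref{alg} satisfies
$$|||M-XY|||\le\gamma\sqrt{1+\|W^+Z\|^2}\;\tilde\sigma_{r+1}(M).$$
\end{lemma}

\begin{proof}
Write $\Pi:=(H_1-H_0W^+Z)H_1^T$. Then $\|\Pi\|^2\le1+\|W^+Z\|^2$ by the Pythagorean theorem, and $B\Pi=(Z-WW^+Z)H_1^T=0$. For every $u\in\mathbb R^n$ the vector $u-\Pi u$ lies in the column space of $H_0$. Hence (\ref{eqres}) and (\ref{eqker}) imply that
$$\|(M-XY)u\|=\|(M-XY)\Pi u\|\le\|M\Pi u\|\le\gamma\,\|(M-M_r)\Pi u\| .$$
Maximize over unit vectors $u$, or sum the squares over the coordinate vectors $u$, and obtain
$|||M-XY|||\le\gamma\,|||(M-M_r)\Pi|||\le\gamma\,\|\Pi\|\,\tilde\sigma_{r+1}(M)$.
\end{proof}

\section{Output error bounds for random inputs}\label{sdual}

\subsection{Auxiliary results}

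\begin{lemma}\label{lequot}
Let $W$ be an $r\times l$ shifted Gaussian matrix for $l>22(r-1)$. Let $Z$ be a random matrix with $r$ rows, independent of $W$, such that $\mathbb E\exp(\|Z^Tx\|^2/2)\le e^{l/2}$ for every constant unit vector $x$. Then
$$\prob\{\|W^+Z\|>4\}\le e^{-l/5}.$$
\end{lemma}

\begin{proof}
Write $d:=l-r+1$. We first show that every constant vector $y\in\mathbb R^r$ satisfies
\begin{equation}\label{eqone}
\prob\{\|W^+y\|>2\}\le5^{-d/2}\exp(\|y\|^2/2).
\end{equation}
Pre-multiplication of $W$ and $y$ by the same orthogonal matrix preserves $W^+y$, and so we can let $y=\|y\|e_1$ for the first coordinate vector $e_1$. Let $p\in\mathbb R^l$ be the component of the first row of $W$ orthogonal to the other rows. Then $Wp=\|p\|^2e_1$. Since $W^+y$ is the shortest solution of $Wu=y$, it follows that $\|W^+y\|\le\|y\|/\|p\|$. Given the other rows, $p$ is a shifted Gaussian vector in their $d$-dimensional orthogonal complement. Now Markov's inequality and (\ref{eqmgf}) for $s=-4$ yield (\ref{eqone}):
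$$\prob\{\|y\|>2\|p\|\}\le\mathbb E\exp\Big(\frac{\|y\|^2-4\|p\|^2}2\Big)\le5^{-d/2}\exp(\|y\|^2/2).$$

The $r\times r$ matrix $S:=(ZZ^T)^{1/2}$ satisfies $\|W^+S\|=\|W^+Z\|$ and $\|Sx\|=\|Z^Tx\|$ for all $x$. If $\|W^+Z\|>4$, then $\|W^+Sx_i\|>2$ for some vector $x_i$ of Lemma~\ref{lenet}. Condition on $Z$, apply (\ref{eqone}) to $y=Sx_i$, average over $Z$, and sum over $i$. Since $\ln4<1.4$ and $\ln5>1.6$, we obtain
$$\prob\{\|W^+Z\|>4\}\le4^{r-1}\,5^{-d/2}\,e^{l/2}\le e^{2.2(r-1)-0.3l}\le e^{-l/5}.\qedhere$$
\end{proof}

\begin{corollary}\label{cogauss}
Let $B=G+C$ for an $r\times n$ Gaussian matrix $G$ and a constant matrix $C$. Let $n>l>22(r-1)$ and define $W$ and $Z$ by (\ref{eqwz}). Then

(i) $\rank(W)=r$ and $\|W^+Z\|^2\le16(n+\|C\|^2)/l$ with a probability at least $1-e^{-l/5}$;

(ii) $\sigma_r(B)\ge\sqrt n/4$ with a probability at least $1-e^{-n/5}$.
\end{corollary}

\begin{proof}
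(i) The matrix $\begin{pmatrix}W&Z\end{pmatrix}=B\begin{pmatrix}H_0&H_1\end{pmatrix}$ is shifted Gaussian. Hence $W$ has rank $r$ and is independent of $Z$. Moreover, for a unit vector $x$ the vector $Z^Tx\in\mathbb R^{n-l}$ is shifted Gaussian, with a mean of norm at most $\|C\|$. Write $s:=l/(n+\|C\|^2)<1$. Combine (\ref{eqmgf}) with the bound $\frac1{1-s}\le\exp\big(\frac s{1-s}\big)$ and obtain
$$\mathbb E\exp\Big(\frac s2\|Z^Tx\|^2\Big)\le\exp\Big(\frac s{1-s}\cdot\frac{n-l+\|C\|^2}2\Big)=e^{l/2}.$$
Now apply Lemma~\ref{lequot} to $W$ and $\sqrt s\,Z$.

(ii) Apply Lemma~\ref{lequot} with $B$, $\sqrt n\,I_r$, and $n$ in place of $W$, $Z$, and $l$.
\end{proof}

\subsection{Errors of Alg.~\ref{alg} for a random singular space}

\begin{assumption}\label{asspace}
In some SVD of $M\in\mathbb R^{m\times n}$ the $r$ top right singular vectors span the row space of an $r\times n$ Gaussian matrix $G$.
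\end{assumption}

\begin{theorem}\label{thspace}
Under Assumption~\ref{asspace} let $n>l>22(r-1)$. Then, with a probability at least $1-e^{-l/5}$, the output of Alg.~\ref{alg} satisfies
$$|||M-XY|||\le\sqrt{1+16n/l}\;\tilde\sigma_{r+1}(M).$$
\end{theorem}

\begin{proof}
Let $B:=G$. If $Bv=0$, then $M_rv=0$, and so (\ref{eqker}) holds for $\gamma=1$. Combine Lemma~\ref{ledet} with claim (i) of Cor.~\ref{cogauss} for $C=0$.
\end{proof}

\subsection{Errors of Alg.~\ref{alg} for a perturbed factor-Gaussian matrix}

\begin{assumption}\label{asfactor}
$M=AG/\sqrt n+E$, where $G$ is an $r\times n$ Gaussian matrix, $A\in\mathbb R^{m\times r}$ and $E\in\mathbb R^{m\times n}$ are constant matrices, and $\rank(A)=r$.
\end{assumption}

\begin{theorem}\label{thfactor}
Under Assumption~\ref{asfactor} let $n>l>22(r-1)$ and $\|E\|\le\sigma_r(A)/5$. Then, with a probability at least $1-e^{-l/5}-e^{-n/5}$, the output of Alg.~\ref{alg} satisfies
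$$|||M-XY|||\le\sqrt{50\,n/l}\;\tilde\sigma_{r+1}(M).$$
\end{theorem}

\begin{proof}
Let $B:=\sqrt n\,A^+M=G+C$, where $C:=\sqrt n\,A^+E$ and $\|C\|^2\le n/25$. With the claimed probability both conclusions of Cor.~\ref{cogauss} hold. Then $\rank(W)=r$,
$$\|W^+Z\|^2\le\frac{17n}l,\quad\text{and}\quad\sigma_r(M)\ge\frac{\sigma_r(A^+M)}{\|A^+\|}\ge\frac{\sigma_r(A)}4\ge\frac54\|E\| .$$

To verify (\ref{eqker}), let $Bv=0$ and write $y:=Mv$. Then $A^+y=0$, hence $A^Ty=0$, and so $M^Ty=E^Ty$. The vector $M_rv$ is the orthogonal projection of $y$ onto the span of the $r$ top left singular vectors of $M$. Therefore
\begin{equation}\label{eqkey}
\sigma_r(M)\,\|M_rv\|\le\|M^Ty\|=\|E^Ty\|\le\tfrac45\,\sigma_r(M)\,\|y\| .
\end{equation}
Since $\sigma_r(M)>0$, the Pythagorean theorem gives
$$\|(M-M_r)v\|^2=\|y\|^2-\|M_rv\|^2\ge\tfrac9{25}\|y\|^2 .$$
Thus (\ref{eqker}) holds for $\gamma=5/3$. Apply Lemma~\ref{ledet} and note that $\frac{25}9(1+17n/l)\le50\,n/l$.
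\end{proof}

\subsection{The bounds in their original form}

Write $\kappa(H):=\|H\|\,\|H^+\|$, which equals 1 if $H$ has orthonormal columns.

\begin{corollary}\label{corig} {\rm \cite[Thms.~5.1 and 5.2]{LPSZ19}.}
Let $n>36r$, $l>22(r-1)$, and $r\le l<\min(m,n)$, and apply Alg.~\ref{alg} to $M$.

(a) Under Assumption~\ref{asspace},
$$|||M-XY|||\le\sqrt{1+16\,\kappa^2(H)\,n/l}\;\tilde\sigma_{r+1}(M)$$
with a probability at least $1-e^{-n/72}-e^{-(l-r)/20}$.

(b) Under Assumption~\ref{asfactor}, suppose that either $H$ has orthonormal columns and $\|E\|_F\le\sigma_r(A)/(48\sqrt{n/l}+6)$, or
$$\|E\|_F\le\frac{\sigma_r(A)}{12}\min\Big(1,\frac1{4\sqrt{n/l}\;\sigma_l(H)+0.5}\Big).$$
Then
$$|||M-XY|||\le\sqrt{1+100\,\kappa^2(H)\,n/l}\;\tilde\sigma_{r+1}(M)$$
with a probability at least $1-e^{-n/72}-e^{-(l-r)/20}-e^{-(n-r)/20}$.
\end{corollary}

\begin{proof}
Either hypothesis of (b) implies that $\|E\|\le\|E\|_F\le\sigma_r(A)/12$. Apply Thms.~\ref{thspace} and \ref{thfactor} and note that $\kappa(H)\ge1$, $e^{-l/5}\le e^{-(l-r)/20}$, and $e^{-n/5}\le e^{-(n-r)/20}$.
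\end{proof}

\begin{remark}
Thms.~\ref{thspace} and \ref{thfactor} hold for every $H$ of full rank, with no factor $\kappa(H)$, and do not require $n>36r$ or $l<m$. Thm.~\ref{thfactor} restricts only the spectral norm of $E$, and the restriction does not tighten as $n/l$ grows.
\end{remark}

\end{document}
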